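# On a short energy proof of convergence for block iterative schemes for stabilized saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beik, Benzi and Chaparpordi showed that the generalized Jacobi iteration for a stabilized saddle point problem converges when the splitting of the (2,2) block satisfies two eigenvalue inequalities. We derive their theorem, under the same hypotheses, from a one-line identity for a real quadratic form. The proof needs neither the spectrum of the iteration matrix nor a root location lemma, and it gives an explicit convergence factor. The quadratic form is Samarskii's energy for three-level difference schemes. We also obtain the convergence theorem of the same authors for the block triangular schemes from a single norm estimate.

**Keywords:** saddle point problems; block Jacobi method; convergence; energy method.

**AMS Subject Classification:** 65F10.

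## 1 Introduction

We are concerned with the linear system

$$
\begin{pmatrix} A & B\\ -B^T & C\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ -q\end{pmatrix}. \tag{1}
$$

Here $A\in\mathbb R^{m\times m}$ and $C\in\mathbb R^{n\times n}$ are symmetric, with $A$ positive definite and $C$ positive semidefinite, and $B\in\mathbb R^{m\times n}$ has rank $n$. The matrix

$$S=B^TA^{-1}B$$

and the Schur complement $C+S$ are then positive definite, so (1) has exactly one solution. Applications and solution methods are surveyed in [2].

Beik, Benzi and Chaparpordi [1] write $C=M-N$, with $M$ symmetric positive definite and $N$ symmetric, and study the generalized Jacobi (GJ) scheme

$$
Ax^{(k+1)}=b-By^{(k)},\qquad My^{(k+1)}=Ny^{(k)}+B^Tx^{(k)}-q,\qquad k\ge0. \tag{2}
$$

Their main convergence result [1, Theorem 2.2] says that (2) converges to the solution of (1) from every initial guess provided that

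$$
\lambda_{\max}(S)<\lambda_{\min}(M)\qquad\text{and}\qquad \rho(N)<\lambda_{\min}(M)+\lambda_{\min}(S). \tag{3}
$$

Their proof, the only one we know of in the literature, is spectral. It shows that each nonzero eigenvalue of the iteration matrix solves a scalar quadratic equation, locates the roots by a lemma quoted from Young [10, Section 6.2], and concludes by the spectral radius criterion. For other saddle point iterations, notably those of inexact Uzawa and block factorization type, convergence estimates are given in [3, 4, 5, 11].

In this note we estimate the error of (2) directly. It satisfies a three-term recurrence with symmetric coefficients, and after a rescaling this recurrence has a nonincreasing energy. Both devices are classical. The energy is the one used by Samarskii for three-level operator-difference schemes [6, 7]; a recent instance of the calculation is [9, Theorem 1]. The rescaling is the usual reduction of $\rho$-stability to stability in that theory; see [7, 8]. Our contribution is the observation that (3) supplies an explicit scaling factor for which these devices prove the whole theorem in a few lines. No result from these references is assumed.

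Section 2 contains the proof, followed by a refinement of the conditions (3) and a short proof of the only other theorem in [1], which concerns the block triangular schemes. Section 3 summarizes the results.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For a symmetric matrix $X$, the extreme eigenvalues are $\lambda_{\min}(X)$ and $\lambda_{\max}(X)$, and the spectral radius is $\rho(X)=\|X\|$. The notations $X\succ0$ and $X\succeq0$ mean that $X$ is positive definite and positive semidefinite, respectively. For each scheme, the errors are denoted by $u_k=x^{(k)}-x$ and $v_k=y^{(k)}-y$.

## 2 Convergence of the block diagonal and block triangular schemes

Subsection 2.1 treats the GJ scheme, and Subsection 2.2 treats the backward and forward generalized Gauss–Seidel (BGGS and FGGS) schemes. The assumptions on $A$, $B$, $C$, $M$ and $N$ made in connection with (1) and (2) remain in force throughout.

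### 2.1 The GJ scheme and its energy estimate

The following statement is [1, Theorem 2.2], supplemented by a rate.

**Theorem 2.1.** *Suppose that (3) holds or, equivalently, that*

$$
r:=\max\left\{\sqrt{\frac{\lambda_{\max}(S)}{\lambda_{\min}(M)}},\ \frac{\rho(N)}{\lambda_{\min}(M)+\lambda_{\min}(S)}\right\}<1 .
$$

*Then the scheme (2) converges to the solution of (1) from every initial guess, and $\|u_k\|+\|v_k\|=O(r^k)$.*

*Proof.* Since $S\succ0$, we have $r>0$. Put $P=rM$, $Q=S/r$ and $H=P+Q$. The first entry of the maximum gives $P-Q\succeq0$. Since $r<1$, the second gives

$$\lambda_{\min}(H)>r\bigl(\lambda_{\min}(M)+\lambda_{\min}(S)\bigr)\ge\rho(N).$$

By (1) and (2), $u_{k+1}=-A^{-1}Bv_k$ and $Mv_{k+1}=Nv_k+B^Tu_k$. Hence $Mv_{k+1}+Sv_{k-1}=Nv_k$ for $k\ge1$, and the vectors $w_k=v_k/r^k$ satisfy

$$
Pw_{k+1}+Qw_{k-1}=Nw_k. \tag{4}
$$

For $k\ge1$, define

$$
E_k=w_k^THw_k-2w_k^TNw_{k-1}+w_{k-1}^THw_{k-1},\qquad d_k=w_{k+1}-w_{k-1}.
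$$

Using the symmetry of $H$ and $N$, and then substituting (4) for $Nw_k$, we get

$$
E_{k+1}-E_k=d_k^T\bigl[H(w_{k+1}+w_{k-1})-2Nw_k\bigr]=-d_k^T(P-Q)d_k\le0. \tag{5}
$$

As $2w_k^TNw_{k-1}\le\rho(N)(\|w_k\|^2+\|w_{k-1}\|^2)$, it follows that

$$
\bigl(\lambda_{\min}(H)-\rho(N)\bigr)\|w_k\|^2\le E_k\le E_1 .
$$

Thus $(w_k)$ is bounded, so $v_k=r^kw_k$ and $u_{k+1}=-A^{-1}Bv_k$ are both $O(r^k)$. □

**Remark 2.2.** This proof shares with that of [1] the elimination of the first block and the Rayleigh quotient bounds for symmetric matrices. The argument in [1] is also short on the page, but it has three further ingredients:

- the passage to complex eigenpairs of the iteration matrix $\mathcal G$, with separate treatment of a zero eigenvalue and of an eigenvector whose second block vanishes;
- the quoted criterion for both roots of a quadratic to lie in the open unit disc;
- the theorem that $\rho(\mathcal G)<1$ implies $\mathcal G^k\to0$, usually proved through the Jordan or Schur form.

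The energy estimate replaces all three. Note that the last one cannot be reduced to diagonalization. For $m=n=1$, $A=M=N=1$ and $B=1/2$, the conditions (3) hold, while

$$\mathcal G=\begin{pmatrix}0&-1/2\\ 1/2&1\end{pmatrix}$$

is similar to a $2\times2$ Jordan block.

The proof of the main theorem is complete. As a by-product, identity (5) also shows how far the second condition in (3) can be relaxed.

**Corollary 2.3.** *In place of (3), assume only that $M-S\succ0$. Then (2) converges to the solution of (1) from every initial guess if and only if $M+N+S\succ0$.*

*Proof.* The recurrence (4) and the equalities in (5) are valid for an arbitrary $r>0$.

Suppose that $M+N+S\succ0$. We also have $M-N+S=C+S\succ0$. By continuity, there are $r\in(0,1)$ and $\delta>0$ such that $P-Q\succeq0$ and $H\pm N-\delta I\succeq0$. Therefore

$$
\begin{aligned}
2E_1\ge2E_k&=(w_k+w_{k-1})^T(H-N)(w_k+w_{k-1})+(w_k-w_{k-1})^T(H+N)(w_k-w_{k-1})\\
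&\ge2\delta\|w_k\|^2,
\end{aligned}
$$

and the errors are again $O(r^k)$.

For the converse we argue as in the classical Ostrowski–Reich theorem. Suppose that $p^T(M+N+S)p\le0$ for some $p\ne0$. Take $r=1$, choose the initial guess so that $v_0=p$ and $u_0=A^{-1}Bp$, and set $w_{-1}=-p$. Then (4) and (5) hold for $k=0$ as well, and

$$E_0=2p^T(M+N+S)p\le0.$$

If $v_k\to0$, the nonincreasing sequence $(E_k)$ tends to zero from a nonpositive initial value, so it vanishes identically. Since $M-S\succ0$, (5) then forces $d_k=0$ for all $k$. Hence $v_{2k}=p$ for all $k$, a contradiction. □

**Remark 2.4.** For $M=\frac12(\alpha I+C)$ and $N=\frac12(\alpha I-C)$ with $\alpha>0$, the matrix $M+N+S=\alpha I+S$ is positive definite. Consequently, $\alpha>2\lambda_{\max}(S)-\lambda_{\min}(C)$ suffices for convergence. The other lower bound on $\alpha$ in [1, Remark 2.6, Case III] can be dropped.

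### 2.2 The BGGS and FGGS schemes and their contraction estimate

The BGGS scheme is obtained from (2) by using $y^{(k+1)}$ in place of $y^{(k)}$ in the first equation. The FGGS scheme uses $x^{(k+1)}$ in place of $x^{(k)}$ in the second. For $M=\alpha I+C$ and $N=\alpha I$, both are shown to converge in [1, Theorem 2.13 and Remark 2.14] when $\alpha>\lambda_{\max}(S)$. That proof uses similarity transformations and eigenvalue inequalities for matrix products.

The familiar view of Uzawa's method as a Richardson iteration (see [2, 4]) gives the result directly, for a wider range of $\alpha$.

**Theorem 2.5.** *Let $M=\alpha I+C$ and $N=\alpha I$, where $\alpha>\frac12\lambda_{\max}(S)$. Then the BGGS and FGGS schemes converge to the solution of (1) from every initial guess.*

*Proof.* We have $u_{k+1}=-A^{-1}Bv_{k+1}$ for BGGS and $u_{k+1}=-A^{-1}Bv_k$ for FGGS. In both cases the second equation gives $Mv_{k+1}=(\alpha I-S)v_k$ for $k\ge1$. Since $C\succeq0$, we have $\|M^{-1}\|\le1/\alpha$, and so

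$$
\|v_{k+1}\|\le\|I-S/\alpha\|\,\|v_k\|.
$$

The symmetric matrix $S/\alpha$ has its eigenvalues in $(0,2)$, so $\|I-S/\alpha\|<1$. Hence $v_k\to0$, and then $u_k\to0$. □

## 3 Conclusions

Both convergence theorems of [1] follow at full strength from direct estimates of the error, with no spectral analysis of a nonsymmetric matrix. For the GJ scheme, the hypotheses (3) say exactly that the number $r$ in Theorem 2.1 is less than one, and identity (5) shows that the error is $O(r^k)$. When $M-S\succ0$, the same identity shows that $M+N+S\succ0$ is necessary and sufficient for convergence. As with the theorems in [1], these results concern the stationary iterations with exact solves for $A$ and $M$.
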